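# Undecidability of the Region of Attraction in Directed Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the standard formation control law, each robot descends a potential function of its distances to the robots it can see. For a directed triangle, the region of attraction of the target formation is exactly the set of non-collinear positions. This paper shows that for directed formations in general no algorithm can determine this region. We construct one minimally persistent formation in the plane for which it is undecidable whether robots starting from given rational positions converge to the prescribed distances. These distances are specially chosen, have integer squares, and admit an infinitesimally rigid, exponentially stable target. The trajectories involved are bounded and free of collisions. The main tool couples collinear directed cycles so that their slow drift follows, to leading order, any quadratic vector field vanishing at the origin. On suitable graphs and for open sets of distances, it also yields attractors approximating any smooth flow on a closed manifold.

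## I. Introduction

In distance-based formation control, robots that measure only the relative positions of a few neighbours must reach prescribed distances from them. Rigidity and its directed counterpart, persistence, indicate which sensor graphs can hold a shape [1]. Local stability is well understood for undirected graphs [2] and has been studied for minimally persistent graphs in [3]. A spectral characterization for arbitrary directed graphs appears in [4].

Less is known about the global question of which initial positions lead to the target. For the cyclic triangle they are exactly the non-collinear ones [5], [6]. Dörfler and Francis [6] obtained this from an algebraic instability test for invariant manifolds, and their stated objective was a tool for finding the exact region of attraction. Almost global convergence has since been proved for undirected triangulated formations under a class of monotone laws [7]. Sum-of-squares certificates have been proposed for excluding stable incorrect equilibria [8]. On the negative side, a broad class of laws fails to stabilize a directed formation of four robots almost globally [9]. None of these results excludes a general method for determining the region of attraction.

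The present paper shows that no such method exists (Theorem IV.1 and Corollary IV.1). For one fixed minimally persistent graph and one non-generic choice of distances, deciding convergence from rational initial positions is at least as hard as the halting problem. This holds for the usual quartic potential with unit gains. It also holds for every law of the form (1) below for which two values of the gain are computable numbers. The mechanism is the drift of a collinear directed cycle, the exceptional case in the analysis of the triangle [5], [6]. Coupled cycles of this kind realize quadratic vector fields (Theorem III.1).

Undecidability is known for vector fields that can be designed freely. Polynomial equations simulate Turing machines on unbounded domains [10], and smooth flows can have non-computable basins [11]. Polynomial fields on high-dimensional spheres can be Turing complete [12], and stability of polynomial fields is undecidable [13], [14]. These results do not transfer to formations, where we control the vector field only up to an error term. Indeed, a computation in a compact set that tolerates a fixed error level is decidable [15]. We avoid this obstruction by letting the computing robots approach a singular formation while they compute, so that the error decays faster than the required precision.

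Several ingredients come from earlier work. The two-phase iteration of a map is due to Branicky [16], and computation on the way to a degenerate equilibrium occurs in [12]. Realizing vector fields on invariant manifolds follows Poláčik [17], and the use of quadratic systems with fast variables is close to [18]. Computing with linkages goes back to Kempe; see [19].

Section II states the model and collects facts on invariant manifolds. Section III proves the realization theorem, and Section IV applies it to the region of attraction. Section V concludes.

## II. The Formation Control Problem on a Directed Graph

### A. The Setup

Consider $n$ robots with positions $z_i\in\mathbb R^2$ and dynamics $\dot z_i=u_i$. An edge $(i,j)$ of the sensor graph $\mathcal G$ means that robot $i$ *watches* robot $j$, that is, measures the link $e_{ij}=z_j-z_i$. Each edge carries a distance $d_{ij}>0$ and an error $\psi_{ij}=\|e_{ij}\|^2-d_{ij}^2$. A *target* is a position $z$ with $\psi(z)=0$. It is *infinitesimally rigid* if $D\psi(z)$ has rank $2n-3$.

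In all our graphs, robot 1 watches nobody, robot 2 watches only robot 1, and every other robot watches exactly two robots. Such a graph has $2n-3$ edges. If it has an infinitesimally rigid framework, it is minimally persistent [1].

### B. The Control Law

Let $g:(0,\infty)^2\to(0,\infty)$ be a smooth *gain function*. The closed loop is

$$
\dot z_i=\sum_{j:\,(i,j)\in\mathcal G} g\big(\|e_{ij}\|^2,d_{ij}^2\big)\,\psi_{ij}\,e_{ij}. \tag{1}
$$

The choice $g\equiv1$ is the standard law of [2], [6], in which robot $i$ descends $\frac14\sum_j\psi_{ij}^2$.

Robot 1 rests, and robot 2 moves on a fixed ray from it. After a rigid motion we may therefore work in the invariant set

$$
\mathcal Z=\{z:\ z_1=0,\ z_2=(-a,0),\ a>0\},
$$

which has dimension $2n-3$. Stability always refers to the dynamics on $\mathcal Z$. A *sink* is an equilibrium with a Hurwitz Jacobian.

**Lemma II.1.** *Let $z\in\mathcal Z$ be a sink at which every robot $i\ge3$ has two linearly independent links. Then $z$ is an infinitesimally rigid target.*

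*Proof.* Near $z$, the vector field on $\mathcal Z$ is an invertible square matrix times $\psi$. Hence $\psi(z)=0$, and the Jacobian is this matrix times $D\psi(z)|_{\mathcal Z}$. The latter is therefore invertible. ∎

### C. Preliminary Results on Invariant Manifolds

Let $r\ge2$, and let $\mathcal N$ be a closed invariant $C^r$ submanifold of a flow. We call $\mathcal N$ *$r$-attracting* if there are $C$ and $a>rb\ge0$ with the following property for $t\ge0$. The linearized flow has norm at most $Ce^{-at}$ on the normal bundle, and the backward linearized flow has norm at most $Ce^{bt}$ on $T\mathcal N$. A point is $r$-attracting exactly when it is a sink.

Such a manifold is exponentially stable and persists [20], [21]. That is, every $C^r$-close vector field has a $C^r$-close $r$-attracting manifold, which still attracts any given compact subset of the original region of attraction. We also need the singularly perturbed version of this fact.

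**Lemma II.2.** *Consider*

$$
dx/ds=f_1(x,y,\epsilon),\qquad \epsilon\,dy/ds=f_2(x,y,\epsilon),
$$

*with $f_1,f_2$ smooth up to $\epsilon=0$. Suppose that $f_2(x,\phi(x),0)=0$ for a smooth $\phi$, and that $\partial_yf_2(x,\phi(x),0)$ is Hurwitz for all $x$. Let $\mathcal N$ be $r$-attracting for the reduced field $f_1(x,\phi(x),0)$, and let $\mathcal K$ be a compact subset of its region of attraction.*

*Then there is $\eta>0$ such that, for all small $\epsilon>0$, the full system has an $r$-attracting manifold which attracts $\{x\in\mathcal K,\ \|y-\phi(x)\|\le\eta\}$. This manifold is the image of an embedding of $\mathcal N$ that tends in $C^r$ to $x\mapsto(x,\phi(x))$ as $\epsilon\to0$. The pulled-back vector field tends in $C^{r-1}$ to the reduced one.*

*Proof.* Fix a ball whose interior contains the closure of the forward orbit of $\mathcal K\cup\mathcal N$. By [22, Theorem 9.1], there is a slow manifold over this ball. It converges in $C^r$ to the graph of $\phi$, and the vector field on it converges in $C^r$ to the reduced field. Each solution starting within $\eta$ of it follows a solution on it up to an error $O(\eta e^{-cs/\epsilon})$, with $c>0$.

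Now apply persistence inside the slow manifold. The additional normal directions contract at a rate of order $1/\epsilon$, so the resulting manifold is also $r$-attracting in the full space. ∎

Fast variables can lower the degree of a polynomial system. Let $w\in\mathbb R^m$ and $D\ge2$. For each multi-index $\alpha$ with $2\le|\alpha|\le D$, write $w^\alpha=w_jw^{\alpha^-}$ and introduce a variable $\mu_\alpha$ with

$$
\mu_\alpha'=\Lambda\,(w_j\mu_{\alpha^-}-\mu_\alpha), \tag{2}
$$

where $\mu_\alpha$ stands for $w^\alpha$ if $|\alpha|=1$. For a polynomial map $U$ of degree at most $D$, let $\hat U(w,\mu)$ be the affine map obtained by replacing each $w^\alpha$ with $\mu_\alpha$.

The Jacobian of (2) in $\mu$ is triangular with diagonal $-\Lambda$. Thus (2) is a fast system as in Lemma II.2, with $\epsilon=1/\Lambda$ and $\phi(w)=(w^\alpha)$. The errors $\mu_\alpha-w^\alpha$ have derivative

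$$
\Lambda w_j(\mu_{\alpha^-}-w^{\alpha^-})-\Lambda(\mu_\alpha-w^\alpha)-(w^\alpha)'.
$$

By induction on $|\alpha|$, for every $C_0$ there are constants $C_\alpha\ge1$, independent of $\Lambda$, such that the inequalities

$$
|\mu_\alpha-w^\alpha|\le C_\alpha/\Lambda \tag{3}
$$

persist as long as $\|w\|,\|w'\|\le C_0$. This remains true if disturbances of size at most one are added to (2).

## III. A Realization Theorem for Quadratic Vector Fields

A collinear directed cycle can slide along its line without changing any link length. If it is bent, it drifts at a speed quadratic in the bending. We now let the bending of each cycle depend linearly on how far the cycles have slid.

### A. The Comb Formation

Let $Q$ be a polynomial vector field of degree at most two on $\mathbb R^M$ with $Q(0)=0$, and put $L=DQ(0)$ and $x_0=0$. Let $\mathcal P_i$ be the set of pairs $j<l$ drawn from $0$, $i$, and the indices of the variables occurring in $Q_i$. There is a unique expansion

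$$
Q_i(x)=\sum_l L_{il}x_l+\sum_{(j,l)\in\mathcal P_i}Q^i_{jl}\,(x_l-x_j)^2 .
$$

We define a graph and a position $\bar z$, together called the *comb* of $Q$. Robots 1 and 2 are at $(0,0)$ and $(-1,0)$.

*Rings.* Let $N_i=|\mathcal P_i|$. Ring $i$ consists of $4N_i+2$ robots at $(o_i+m,0)$, $0\le m\le4N_i+1$. The integers $o_i\ge1$ are chosen so that the rings occupy disjoint intervals. In terms of $m$, the robots watch each other along the cycle

$$
0\to2\to4\to\dots\to4N_i\to4N_i+1\to4N_i-1\to\dots\to1\to0 .
$$

Robots with $m\equiv0,1\pmod4$ are *pins*, and the pin $m=0$ is the *head* of the ring. Robot 1 serves as the head of ring $0$, with $o_0=0$.

To the $\nu$-th pair in $\mathcal P_i$ we assign the *forward slider* $m=4\nu-2$ and the *backward slider* $m=4\nu-1$. In the cycle, each slider lies between two pins. Both of its ring links equal $(2,0)$ for a forward slider and $(-2,0)$ for a backward one.

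For a ring robot $\nu$ with outgoing ring link $(\ell_\nu,0)$, set

$$
\gamma_\nu=2g(\ell_\nu^2,\ell_\nu^2)\,\ell_\nu^2,\qquad \kappa_i=\Big(\sum_{\nu\in\text{ring }i}1/\gamma_\nu\Big)^{-1}.
$$

For each $(j,l)\in\mathcal P_i$, choose nonzero numbers $c_+$ and $c_-$ for its two sliders with

$$
\tfrac12\kappa_i(c_+^2-c_-^2)=Q^i_{jl}. \tag{4}
$$

We take $c_\pm=\frac12\big(N\pm2Q^i_{jl}/(\kappa_iN)\big)$ with a large integer $N$.

*Guides.* Each ring robot at $(a,0)$ also watches its own *guide* at $(a,H)$. The guide of a pin has $H=1$ and watches robots 1 and 2. The guide of a slider with pair $(j,l)$ and number $c$ watches the heads of rings $j$ and $l$, and has

$$
H=\frac{(a-o_j)(a-o_l)}{c\,(o_l-o_j)}\neq0. \tag{5}
$$

All robots are distinct, and each robot $i\ge3$ has two independent links.

*Distances.* Let $\beta$ be the displacement that lifts the forward slider of each pair $(0,l)\in\mathcal P_i$ vertically by $L_{il}/(\kappa_ic_+)$ and fixes every other robot. The prescribed distances are the link lengths of $\bar z^\epsilon=\bar z+\epsilon\beta$.

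*Coordinates.* For a displacement $v$ within $\mathcal Z$, let $\xi_\nu$ be the horizontal displacement of robot $\nu$, and put

$$
(\Pi v)_i=\kappa_i\sum_{\nu\in\text{ring }i}\xi_\nu/\gamma_\nu .
$$

For $x\in\mathbb R^M$, define a displacement $Kx$ as follows. Ring $i$ moves horizontally by $x_i$, and its pins do not move vertically. Robot 2 and the guides of pins stay still. The guide of a slider moves by the solution $(\xi,\eta)$ of

$$
(a-o_j)(\xi-x_j)+H\eta=0=(a-o_l)(\xi-x_l)+H\eta ,
$$

and the slider moves vertically by $\eta$. From (5),

$$
\eta=c\,(x_l-x_j). \tag{6}
$$

The displacement $Kx$ preserves all link lengths of $\bar z$ to first order, and $\Pi Kx=x$.

### B. The Dynamics near the Comb

**Theorem III.1.** *Let $I$ be a set of indices such that $L_{il}=0$ unless $i,l\in I$. Write*

$$
z=\bar z^\epsilon+\epsilon(KX+Y),\qquad Y\in\ker\Pi,\qquad V=(X,Y),\qquad s=\epsilon t .
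$$

*Then there is a Hurwitz matrix $A$ such that (1) takes the form*

$$
\frac{dX_i}{ds}=Q_i(X)+O\Big(\big(\mathbf 1_I(i)+\|V\|\big)\big(\|Y\|+\epsilon\|X_I\|+\epsilon\|V\|^2\big)\Big), \tag{7}
$$

$$
\epsilon\frac{dY}{ds}=AY+\epsilon\,O\big(\|Y\|+\|X_I\|+\|V\|^2\big). \tag{8}
$$

*On each bounded set of $V$, the estimates are uniform for small $\epsilon$, and the right-hand sides are smooth in $(V,\epsilon)$ up to $\epsilon=0$.*

*Proof.* Let $J$ be the Jacobian of (1) at $\bar z$ for $\epsilon=0$. An edge $(i,j)$ with link $\bar e$ and gain $\bar g$ contributes $2\bar g\,\bar e\bar e^T(v_j-v_i)$ to $(Jv)_i$. Order the coordinates as follows:

1. robot 2;
2. the guides of pins;
3. the vertical coordinates of pins;
4. the horizontal coordinates of each ring;
5. the guides of sliders;
6. the vertical coordinates of sliders.

Each ring robot has one horizontal and one vertical link, so $J$ is block triangular. Outside group 4, its diagonal blocks are negative definite matrices of size one or two.

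A ring block is $\dot\xi_\nu=\gamma_\nu(\xi_{\nu^+}-\xi_\nu)$, where $\nu^+$ is the successor of $\nu$. Its characteristic polynomial is $\prod(\lambda+\gamma_\nu)-\prod\gamma_\nu$. Zero is a simple root. There is no other root with $\operatorname{Re}\lambda\ge0$, since there $|\lambda+\gamma_\nu|>\gamma_\nu$. Thus zero has algebraic multiplicity $M$. Since $JK=0$, $\Pi J=0$ and $\Pi Kx=x$, the restriction $A=J|_{\ker\Pi}$ is Hurwitz.

Now put $v=z-\bar z^\epsilon=Kx+y$, and let $\Delta$ denote the difference across an edge. Since $\bar e^T\Delta Kx=0$, the error of this edge is exactly

$$
\psi=2\bar e^T\Delta y+2\epsilon\,\Delta\beta^T\Delta v+\|\Delta v\|^2. \tag{9}
$$

We have $\Delta\beta\ne0$ only on the three edges at a lifted slider. On these edges $\Delta Kx$ depends only on $x_i$ and $x_l$, where $L_{il}\neq0$. Hence the middle term of (9) is $O(\epsilon\|x_I\|+\epsilon\|y\|)$.

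The vector multiplying $\psi$ in (1) is $\bar g\bar e+O(\epsilon+\|v\|)$. Therefore

$$
\dot v=Jy+O\big(\epsilon\|y\|+\epsilon\|x_I\|+\|v\|^2\big).
$$

Projecting onto $\ker\Pi$ and rescaling gives (8).

For the edges leaving robots of ring $i$, this vector is $\bar g\bar e+O(\theta_i)$, where $\theta_i=\epsilon\mathbf 1_I(i)+\|v\|$. Indeed, $\beta$ does not affect these edges if $i\notin I$. Only ring links have a horizontal component at $\bar z$. With $\psi_\nu$ the error of the ring link of robot $\nu$, we obtain

$$
\dot x_i=\kappa_i\sum_{\nu\in\text{ring }i}\frac{\psi_\nu}{2\ell_\nu}+O(\theta_i\|\psi\|).
$$

Insert (9). Its first term contributes $\kappa_i\sum(\xi_{\nu^+}-\xi_\nu)=0$. In the other two terms we may replace $v$ by $Kx$ at a cost $O(\theta_i\|y\|)$.

Then only links adjacent to sliders contribute. A forward slider lifted by $\epsilon\beta_\nu$ and displaced vertically by $\eta$ contributes $\kappa_i(\epsilon\beta_\nu\eta+\eta^2/2)$. A backward slider contributes $-\kappa_i\eta^2/2$. By (4), (6) and the definition of $\beta$,

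$$
\dot x_i=\epsilon\sum_lL_{il}x_l+\sum_{(j,l)\in\mathcal P_i}Q^i_{jl}(x_l-x_j)^2+O\Big(\theta_i\big(\|y\|+\epsilon\|x_I\|+\|v\|^2\big)\Big).
$$

Rescaling gives (7). Finally, $\dot x$ and $\dot y$ are smooth in $(V,\epsilon)$ and are $O(\epsilon^2)$ and $O(\epsilon)$, respectively. Dividing by these powers preserves smoothness. ∎

**Remark III.1.** Suppose that some components of $Q$ involve only their own variables. Then their rings and guides, together with robots 1 and 2, watch only one another. They form a comb of that subsystem, whose coordinates are subvectors of $X$ and $Y$. Theorem III.1 applies to this smaller comb separately.

### C. Attractors for Open Sets of Distances

A first consequence uses only the limit $\epsilon\to0$ of (7) and (8).

**Theorem III.2.** *Let $F_0$ be a smooth vector field on a closed manifold $\mathcal N$, let $r\ge2$ and $\delta>0$, and fix a gain function $g$. There are a minimally persistent graph and a nonempty open set of distances for which (1) has both*

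*(a) an infinitesimally rigid, exponentially stable target, and*

*(b) an $r$-attracting embedded copy of $\mathcal N$ on which the vector field, multiplied by a positive constant, is $\delta$-close to $F_0$ in $C^{r-1}$.*

*Proof.* Embed $\mathcal N$ in $\mathbb R^m\setminus\{0\}$, with nearest-point projection $\pi$. Take a smooth field equal to $F_0(\pi w)-a(w-\pi w)$ near $\mathcal N$ and to $-w$ near $0$. For large $a$, the manifold $\mathcal N$ is $r$-attracting.

Approximate this field in $C^r$ on a large ball by a polynomial field $U$ with $U(0)=0$. Both attractors persist. By Lemma II.2, they persist for large $\Lambda$ in the quadratic system $Q$ formed by $w'=\hat U(w,\mu)$ and (2). By Theorem III.1 and Lemma II.2, they persist in the comb of $Q$ for small $\epsilon$.

Finally, both survive small changes of the distances. The sink is an infinitesimally rigid target by Lemma II.1. ∎

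For example, let $F_0$ generate a transitive Anosov flow. By structural stability, the robots then have a chaotic attractor for an open set of distances. It contains no equilibrium, so an open set of initial positions never attains the distances.

## IV. Undecidability of the Region of Attraction

A fixed approximation error cannot support an unbounded computation. We therefore use the additional information in (7), namely that the error vanishes to higher order at $V=0$.

### A. A Counter Machine under Decaying Disturbances

Let $\mathcal H\subset\mathbb N$ be recursively enumerable. There is a counter machine that halts from the counter values $(k,0,\dots,0)$ exactly when $k\in\mathcal H$ [23]. Each step depends on the current instruction and on which of the counters $n_1,\dots,n_J\ge0$ vanish, and changes each counter by at most one. We assume the first instruction is not a halt.

A *control state* consists of the instruction and the residues of the counters modulo four. Give the non-halting control states the codes $1,\dots,\bar\sigma$ and all halting ones the code $0$. Let $\sigma_\nu$ be the code after $\nu$ steps.

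The state of our simulation is

$$
w=(\zeta_0,\dots,\zeta_J,\ b_1,\dots,b_J,\ p,q,h),
$$

with $\zeta_j\in\mathbb C$ and the other entries real. Here $\zeta_0$ is a clock, $p$ and $q$ hold the code, and $h$ signals halting. Counter $j$ is stored as $\zeta_j\approx\mathrm i^{\,n_j}$ and $b_j\approx e^{-n_j\pi/2}$. The equations are

$$
\zeta_j'=(a_j+\mathrm i\omega_j)\zeta_j,\qquad b_j'=-\omega_jb_j,\qquad p'=u_p,\qquad q'=u_q,\qquad h'=u_h ,
$$

with real inputs $u=(a,\omega,u_p,u_q,u_h)$. We abbreviate them as $w'=B(w)u$, where $B$ is affine in $w$. For every input, $\log b_j+\arg\zeta_j$ is conserved. The feedback may therefore be inexact without corrupting the counters.

Choose bounded continuous functions with the following properties.

- $\operatorname{rd}(p)=\sigma$ if $|p-\sigma|\le\frac14$ for a code $\sigma$.
- $t_j(p)=\mathrm i^{\,n_j}$ if $|p-\sigma|\le\frac14$ for a code $\sigma\ge1$ recording the residue of $n_j$.
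- $T(q,b)$ is the code following $\sigma\ge1$ if $|q-\sigma|\le\frac14$ and each $b_j$ is either at least $\frac23$ (read as $n_j=0$) or at most $\frac13$ (read as $n_j>0$). Also $T(q,b)=0$ if $|q|\le\frac14$.
- $\chi(q,h)\in[0,1]$ equals $0$ if $q\ge\frac12$ and $h\le\frac14$. It equals $1$ if $q\le\frac14$ or $h\ge\frac12$.

Fix $\lambda$ with $(\bar\sigma+2)e^{-\lambda/2}\le\frac1{20}$, and write $x_\pm=\max(\pm x,0)$. We define a continuous feedback $u=U(w)$. Its last component is always $u_h=\chi(q,h)-h$. For $h\le\frac12$ the others are

$$
\begin{aligned}
a_j&=1-|\zeta_j|,\qquad \omega_0=1,\qquad \omega_j=\lambda(\operatorname{Im}\zeta_0)_-\operatorname{Im}\big(t_j(p)\bar\zeta_j\big)\quad(j\ge1),\\
u_p&=\lambda(\operatorname{Im}\zeta_0)_+\big(T(q,b)-p\big),\qquad u_q=\lambda(\operatorname{Im}\zeta_0)_-\big(\operatorname{rd}(p)-q\big).
\end{aligned}
$$

For $h\ge\frac34$ they are $a_j=-1$, $\omega_j=1$, $u_p=-p$ and $u_q=-q$. In between we interpolate the two formulas linearly in $h$.

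Let $w_*$ be the point with $h=1$ and all other entries zero, and let $\mathcal B_*$ be the closed ball of radius $\frac18$ about it. For $h\ge\frac34$, the closed loop is linear in $w-w_*$ and satisfies $\|w-w_*\|'=-\|w-w_*\|$.

The initial state $w^k$ has $\zeta_1=\mathrm i^k$, $b_1=e^{-k\pi/2}$, $p=q=\sigma_0$ and $h=0$, with all other $\zeta_j$ and $b_j$ equal to one. Call a continuous disturbance $\varpi(\tau)$ *$(\delta,k)$-small* along a solution if $\|\varpi\|\le\delta$ at all times and

$$
\|\varpi(\tau)\|\le\delta\,8^{-k}e^{-\tau}\quad\text{as long as $h$ has not exceeded }\tfrac14 .
$$

**Lemma IV.1.** *There are a closed ball $\mathcal B\supset\mathcal B_*$ and $\delta\in(0,1)$ such that the following holds for every $k$. Let $w'=B(w)u+\varpi$ on $[0,\bar\tau)$, where $\|w(0)-w^k\|\le\delta8^{-k}$, $\|u-U(w)\|\le\delta$, and $\varpi$ is $(\delta,k)$-small. Then:*

*(a) $w\in\mathcal B$ and $-\frac1{10}\le h\le\frac{11}{10}$ throughout;*

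*(b) if $k\notin\mathcal H$, then $h<\frac14$ throughout;*

*(c) if $k\in\mathcal H$ and $\bar\tau=\infty$, then $w\in\mathcal B_*$ for all large $\tau$.*

*Proof.* All constants below are independent of $k$, and $\delta$ is small. The inequalities $|\zeta_j|\le2$ and $-\frac1{10}\le h\le\frac{11}{10}$ persist, since the velocity points inward on their boundaries. Consequently $\|w'\|\le C(1+\|w\|)$.

While $h\le\frac12$, we have $|\zeta_j|=1+O(\delta)$. Let $\varphi_j$ be continuous arguments of the $\zeta_j$, starting near $k\pi/2$ for $j=1$ and near $0$ otherwise. Then $\varphi_0'=1+O(\delta)$. With $\varphi_0$ as independent variable and $p,q\in[-1,\bar\sigma+1]$,

$$
\begin{aligned}
dp/d\varphi_0&=\lambda(\sin\varphi_0)_+\big(T(q,b)-p\big)+O(\delta),\\
dq/d\varphi_0&=\lambda(\sin\varphi_0)_-\big(\operatorname{rd}(p)-q\big)+O(\delta),\\
d\varphi_j/d\varphi_0&=\lambda(\sin\varphi_0)_-\operatorname{Im}\big(t_j(p)e^{-\mathrm i\varphi_j}\big)+O(\delta).
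\end{aligned}
$$

Call $2\pi\nu\le\varphi_0\le2\pi(\nu+1)$ *cycle $\nu$*. We claim that if $\sigma_\nu\ne0$, then at the start of this cycle

$$
|p-\sigma_\nu|\le\tfrac15,\qquad|q-\sigma_\nu|\le\tfrac1{10},\qquad|\varphi_j-n_j\pi/2|\le\tfrac1{10}, \tag{10}
$$

where $n_j$ are the counters after $\nu$ steps. This holds for $\nu=0$. We carry out the induction as long as

$$
|\log b_j+\varphi_j|\le\tfrac1{10}\qquad(1\le j\le J), \tag{11}
$$

and verify (11) afterwards.

*One step.* In the first half of the cycle, $q$ and the $\varphi_j$ with $j\ge1$ move by $O(\delta)$. Hence $b_j\ge e^{-3/10}>\frac23$ if $n_j=0$, and $b_j\le e^{3/10-\pi/2}<\frac13$ otherwise. So $T(q,b)=\sigma_{\nu+1}$. Up to $O(\delta)$, the difference $p-\sigma_{\nu+1}$ contracts by the factor $e^{-2\lambda}$, and it ends below $\frac1{10}$ in modulus.

Suppose $\sigma_{\nu+1}\neq0$. In the second half, $p$ moves by $O(\delta)$, and $q$ contracts to $\sigma_{\nu+1}$ in the same way. Let $n_j^+$ be the new counter values. The difference $\varphi=\varphi_j-n_j^+\pi/2$ starts with $|\varphi|\le\pi/2+\frac15$ and obeys

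$$
d\varphi/d\varphi_0=-\lambda(\sin\varphi_0)_-\sin\varphi+O(\delta).
$$

Since $\sin\varphi/\varphi\ge\frac14$ for $|\varphi|\le2$, it ends with $|\varphi|\le2e^{-\lambda/2}+O(\delta)\le\frac1{10}$. This proves (10) for $\nu+1$. Throughout the cycle $q\ge\frac34$, so $\chi=0$ and $h$ remains $O(\delta)$.

*Verification of (11).* In these cycles, and in the first half of a halting cycle, we have $-1\le\varphi_j\le(k+\nu+1)\pi/2+1$ and $\nu\le\tau/\pi+1$. While (11) holds, $b_j$ is therefore bounded and $1/b_j\le Ce^{k\pi/2+\tau/2}$. Since $e^{\pi/2}<8$,

$$
(\log b_j+\varphi_j)'=\frac{\varpi_{b_j}}{b_j}+\operatorname{Im}\frac{\varpi_{\zeta_j}}{\zeta_j}=O(\delta e^{-\tau/2}).
$$

The initial value of $\log b_j+\varphi_j$ is $O(\delta)$. Thus it stays $O(\delta)$, and (11) cannot fail. This proves (a) and (b) for $k\notin\mathcal H$.

*Halting.* Suppose $\sigma_{\nu+1}=0$. At the middle of cycle $\nu$, we have $|p|\le\frac1{10}$, and $w$ lies in a bounded set independent of $k$. Unless $h$ reaches $\frac12$ earlier, the cycle ends with $|q|\le\frac1{10}$. Then $\chi=1$ during the next half cycle, and $h$ reaches $\frac12$ within it.

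From then on $\chi=1$, so $h$ exceeds $\frac34$ permanently after a further bounded time. During these bounded times, $w$ remains bounded by the linear growth estimate. Afterwards

$$
\|w-w_*\|'\le-\|w-w_*\|+C\delta(1+\|w\|),
$$

which gives (a) and (c). ∎

We now make the simulation quadratic.

**Lemma IV.2.** *There are a quadratic vector field $P$ with rational coefficients, a coordinate $h$ of its state $W$, and a sink $W_*$ with $h=1$. There are also a compact positively invariant subset $\mathcal K$ of the region of attraction of $W_*$ on which $|h-1|\le\frac18$, a ball $\mathcal B'$, a number $\delta'>0$, and a computable sequence $W^k\in\mathcal B'$, with the following property.*

*Every solution of $W'=P(W)+\varpi$ with $\|W(0)-W^k\|\le\delta'8^{-k}$ and $(\delta',k)$-small $\varpi$ satisfies (a)–(c) of Lemma IV.1, with $W,\mathcal B',\mathcal K$ in place of $w,\mathcal B,\mathcal B_*$.*

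*Proof.* The feedback $U$ is continuous, and it is smooth near $\mathcal B_*$. By mollification and Weierstrass approximation, choose a rational polynomial map $U_1$ with $\|U_1-U\|\le\delta/2$ on $\mathcal B$ and $U_1(w_*)=U(w_*)$. Take it so $C^1$-close to $U$ on $\mathcal B_*$ that $w'=B(w)U_1(w)$ satisfies $\|w-w_*\|'\le-\frac12\|w-w_*\|$ there.

Let $W=(w,\mu)$, and let $P$ consist of $w'=B(w)\hat U_1(w,\mu)$ and (2), with a large integer $\Lambda$. Obtain $W^k$ and $W_*$ from $w^k$ and $w_*$ by setting $\mu_\alpha=w^\alpha$. Choose $C_0$ in (3) to bound $w$ and $w'$ under the hypotheses of Lemma IV.1. Define $\mathcal K$ by $w\in\mathcal B_*$ and (3).

For large $\Lambda$, the set $\mathcal K$ is positively invariant, and Lemma II.2 shows that a sink attracts it. This sink is $W_*$, because $W_*\in\mathcal K$ is an equilibrium.

For small $\delta'\le\delta$, the inequalities (3) hold initially. As long as $\|\hat U_1-U\|\le\delta$ along the solution, Lemma IV.1 applies and (3) persists. Then $\|\hat U_1-U\|\le\delta/2+O(1/\Lambda)<\delta$. By continuity, Lemma IV.1 and (3) hold on the whole interval. ∎

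### B. A Vector Field That Shrinks While It Computes

Let $X=(R,\Xi,S,\Theta,E)$, where $\Xi$ has the dimension of $W$, $\Theta\in\mathbb C$, and $R,S,E\in\mathbb R$. Let $\Xi_h$ be the entry of $\Xi$ corresponding to $h$, and put $\Gamma=3\Xi_h-2R-S$. Define $Q$ by

$$
\frac{dR}{ds}=R\Gamma,\qquad\frac{d\Xi}{ds}=R^2P(\Xi/R)+\Gamma\,\Xi,\qquad\frac{dS}{ds}=1000\,(R^2-S), \tag{12}
$$

$$
\frac{d\Theta}{ds}=(1-2R-E+\mathrm i)\Theta,\qquad\frac{dE}{ds}=|\Theta|^2-E. \tag{13}
$$

This is a rational quadratic field with $Q(0)=0$. The subsystem (12) does not involve $\Theta$ or $E$, and its only linear term is $-1000S$.

For $R>0$, set $W=\Xi/R$, $c=S/R^2$ and $d\tau=R\,ds$. With primes denoting $d/d\tau$, system (12) becomes

$$
W'=P(W),\qquad R'=R(3h-2-cR),\qquad\frac{dc}{ds}=1000(1-c)-2cR(3h-2-cR). \tag{14}
$$

Thus the scale $R$ decays while the machine runs, and recovers once it halts. Its recovery switches off the oscillator (13).

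We record two boundary estimates. First, if $-\frac1{10}\le h\le\frac{11}{10}$, then (14) points strictly inward on the faces $R=4$, $c=\frac12$ and $c=2$ of the region

$$
0<R\le4,\qquad\tfrac12\le c\le2. \tag{15}
$$

Indeed, $|2cR(3h-2-cR)|<200$ there, and $3h-2-cR\le-\frac7{10}$ at $R=4$. Second, for $R\ge0$ the function $\Omega=|\Theta|^2+(E-2)^2$ satisfies

$$
d\Omega/ds=-2(1+2R)|\Theta|^2-2E(E-2)\le4-\Omega. \tag{16}
$$

**Lemma IV.3.** *The point $X_*=(1,W_*,1,0,0)$ is a sink of $Q$, and it attracts the compact set*

$$
\mathcal C=\{W\in\mathcal K,\ \tfrac14\le R\le4,\ \tfrac12\le c\le2,\ \Omega\le5\}.
$$

*Proof.* In the coordinates $W$, $(R,S)$, $(\Theta,E)$, the Jacobian at $X_*$ is block triangular. The first block is $DP(W_*)$. The second has trace $-999$ and determinant $1000$. The third has eigenvalues $-1\pm\mathrm i$ and $-1$. So $X_*$ is a sink.

For $W\in\mathcal K$, $c\le2$ and $R\le\frac14$, we have $3h-2-cR\ge\frac18$. Together with the two boundary estimates, this makes $\mathcal C$ positively invariant. The limit set of any solution in $\mathcal C$ therefore lies in $\{W=W_*\}$.

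On that set, $dR/ds=R^2-RS$ and $dS/ds=1000(R^2-S)$. In the simply connected region allowed by $\mathcal C$, this planar field has negative divergence, and its only equilibrium is the sink $(1,1)$. By the Poincaré–Bendixson theorem, this sink attracts the whole region. The limit set, being compact and invariant, thus lies in $\{R=S=1\}$.

There $\frac{d}{ds}(|\Theta|^2+E^2)=-2(|\Theta|^2+E^2)$, so the limit set is $\{X_*\}$. ∎

### C. The Region of Attraction of the Target Formation

We can now state and prove the main result.

**Theorem IV.1.** *Let $\mathcal H\subset\mathbb N$ be recursively enumerable. Let $g$ be a gain function for which $g(1,1)$ and $g(4,4)$ are computable real numbers. Then there are*

- *a minimally persistent graph and distances $d_{ij}$,*
- *an infinitesimally rigid, exponentially stable target $z^*$,*
- *constants $\rho,\psi_0>0$, and a computable sequence $z^k\in\mathbb Q^{2n}$,*

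*with the following property. Every solution of (1) with $\|z(0)-z^k\|\le\rho\,64^{-k}$ exists for all $t\ge0$ and stays in a compact collision-free set independent of $k$. Moreover:*

*(a) if $k\in\mathcal H$, then $z(t)$ converges exponentially to a formation congruent to $z^*$;*

*(b) if $k\notin\mathcal H$, then $\|\psi(z(t))\|\ge\psi_0$ for all $t\ge0$.*

*For the standard law $g\equiv1$, the numbers $d_{ij}^2$ can be taken to be integers.*

*Proof.* Take the comb of the field (12), (13). By Theorem III.1 and Lemmas II.2 and IV.3, there is $\eta>0$ such that, for all small $\epsilon$, a sink $z^*$ attracts $\{X\in\mathcal C,\ \|Y\|\le\eta\}$. By Lemma II.1, $z^*$ is an infinitesimally rigid target. Hence the graph is minimally persistent.

By Remark III.1, the subsystem (12) has its own comb, for which $I$ consists of the index of $S$ alone. Denote its coordinates by $\tilde V=(\tilde X,\tilde Y)$ and its Hurwitz matrix by $\tilde A$.

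*Initial positions.* Let $R_0\in(0,1]$ and $\epsilon>0$ be small rational numbers. Define $X^k$ by

$$
R=R_08^{-k},\qquad W=W^k,\qquad c=1,\qquad\Theta=E=1 .
$$

Consider a solution starting within $\rho_164^{-k}$ of $(X^k,0)$. For $\rho_1$ small, depending on $R_0$ and $\epsilon$ but not on $k$, it initially satisfies

$$
0<R\le2R_08^{-k},\qquad\|W-W^k\|\le\delta'8^{-k},\qquad\|\tilde Y\|\le\epsilon R^2,\qquad\|Y\|\le\epsilon ,
$$

and $c,\Theta,E$ are initially within $\epsilon$ of one.

*Error estimates.* Consider the maximal interval on which

$$
\operatorname{dist}(W,\mathcal B')<1,\quad0<R<5,\quad\tfrac13<c<3,\quad\Omega<6,\quad\|\tilde Y\|<R^2,\quad\|Y\|<1. \tag{17}
$$

The constants in the following estimates do not depend on $k$, $R_0$ or $\epsilon$. For the full comb, (8) reads $\epsilon\,dY/ds=AY+O(\epsilon)$. Hence $\|Y\|\le C\epsilon$, and (13) holds up to $O(\epsilon)$.

For the smaller comb, $\|\tilde V\|\le CR$ and $|S|\le CR^2$. By (7), also $|dR/ds|\le CR^2$. Equation (8) then gives

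$$
\epsilon\frac{d}{ds}\frac{\tilde Y}{R^2}=\tilde A\,\frac{\tilde Y}{R^2}+O(\epsilon),
$$

so that $\|\tilde Y\|\le C\epsilon R^2$. Returning to (7), the equations for $R$ and $\Xi$ in (12) hold up to $O(\epsilon R^3)$, and the equation for $S$ holds up to $O(\epsilon R^2)$. In place of (14), the robots therefore obey

$$
\begin{aligned}
W'&=P(W)+\varpi,\qquad\|\varpi\|\le C\epsilon R,\\
R'&=R\big(3h-2-cR+O(\epsilon)\big),\\
dc/ds&=1000(1-c)-2cR(3h-2-cR)+O(\epsilon).
\end{aligned} \tag{18}
$$

*The simulation is valid for all time.* As long as $h\le\frac14$, equation (18) gives $R'\le-R$, and hence $R\le2R_08^{-k}e^{-\tau}$. For small $\epsilon$, the disturbance $\varpi$ is thus $(\delta',k)$-small, and Lemma IV.2 applies. In particular, $W\in\mathcal B'$ and $-\frac1{10}\le h\le\frac{11}{10}$.

The boundary estimates for (15) and (16) have margins independent of $\epsilon$. Hence (15) and $\Omega\le5$ persist. Furthermore, $R'\ge-CR$ and $\tau\le4s$, so $R$ cannot reach zero in finite time. No inequality in (17) can therefore fail, and the solution exists for all $s\ge0$.

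Also $\tau\to\infty$. Otherwise $R$ would be bounded below, and $\tau=\int R\,ds$ would diverge. Since $V$ is uniformly bounded, the robots stay within $O(\epsilon)$ of the distinct positions $\bar z_i$.

*The case $k\in\mathcal H$.* Eventually $W\in\mathcal K$. From then on $R'\ge R/10$ whenever $R\le\frac14$, so $X$ enters $\mathcal C$. Since $\|Y\|\le C\epsilon\le\eta$, the solution converges to the sink $z^*$.

*The case $k\notin\mathcal H$.* Now $h<\frac14$ and $R\le2R_0$ for all time, so

$$
\frac{d|\Theta|^2}{ds}=2(1-E)|\Theta|^2+O(R_0+\epsilon),\qquad\frac{dE}{ds}=|\Theta|^2-E+O(\epsilon).
$$

Without the error terms, $(|\Theta|^2,E)=(1,1)$ is a sink, since its Jacobian has trace $-1$ and determinant $2$. For small $R_0$ and $\epsilon$, the solution thus keeps $|\Theta|\ge\frac34$.

Then $|d\Theta/ds|\ge|\Theta|-O(\epsilon)\ge\frac12$, and $\|\dot z\|$ is bounded below by a positive constant. By (1), $\|\dot z\|\le C\|\psi\|$. This proves (b).

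*Arithmetic.* All ring links of $\bar z$ have length $1$ or $2$. Hence $\bar z^\epsilon$ and $K$ are rational expressions in $g(1,1)$ and $g(4,4)$ with rational coefficients. The points $\bar z^\epsilon+\epsilon KX^k$ can therefore be computed from $k$ to any accuracy.

Near $\bar z$, the rigid motion that takes a position into $\mathcal Z$ depends smoothly on that position. So for a small rational $\rho$, any rational point $z^k$ computed to within $\rho\,64^{-k}$ of $\bar z^\epsilon+\epsilon KX^k$ has the stated properties.

If $g\equiv1$, then $\bar z^\epsilon$ is rational, and scaling all positions and distances only rescales time. Multiplying by a common denominator makes every $d_{ij}^2$ an integer. ∎

**Corollary IV.1.** *For the standard law there is one minimally persistent formation, with integer squared distances and an infinitesimally rigid, exponentially stable target, for which both statements below hold.*

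*(a) No algorithm decides, given $z(0)\in\mathbb Q^{2n}$, whether $\psi(z(t))\to0$.*

*(b) No sound system of finite, algorithmically checkable certificates proves non-convergence for every rational $z(0)$ that has a neighbourhood of non-convergent initial positions.*

*Proof.* Apply Theorem IV.1 to a recursively enumerable set $\mathcal H$ that is not decidable. An algorithm as in (a), run on $z^k$, would decide $\mathcal H$. A search through certificates as in (b) would enumerate the complement of $\mathcal H$, and so would also decide $\mathcal H$. ∎

Part (b) covers every class of Lyapunov functions, barrier functions or overflowing invariant sets that can be verified by an algorithm. Three comments delimit the result.

(i) The distances in Theorem IV.1 are not generic. Besides $z^*$, they admit the infinitesimally flexible target $\bar z^\epsilon$, and the computation takes place near it. We do not claim undecidability for generic distances. For open sets of distances, Theorem III.2 is what we prove.

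(ii) The tolerance on the initial position shrinks exponentially with $k$. The number of robots is fixed but large, and we have not estimated it.

(iii) The construction needs directed cycles. It does not address undirected or acyclic graphs. Nor does it settle whether almost global stability is decidable as a property of the graph and the distances.

## V. Conclusion

The collinear cycle is an unstable exception in the triangular formation, but in a larger directed formation it can act as an integrator of squares. Coupling such cycles realizes every quadratic vector field vanishing at the origin, with an error that vanishes to higher order at a singular formation. This accuracy suffices to run a counter machine indefinitely in a bounded region. As a result, for one minimally persistent formation under the standard law, the region of attraction of the target formation is undecidable. Exact descriptions such as the one for the triangle can therefore exist only for restricted classes of graphs or distances.

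## References

[1] J. Hendrickx, B. Anderson, J.-C. Delvenne, and V. Blondel, "Directed graphs for the analysis of rigidity and persistence in autonomous agent systems," *Int. J. Robust Nonlinear Control*, vol. 17, 2007.

[2] L. Krick, M. Broucke, and B. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[3] C. Yu, B. Anderson, S. Dasgupta, and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control Optim.*, vol. 48, 2009.

[4] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[5] M. Cao, A. S. Morse, C. Yu, B. Anderson, and S. Dasgupta, "Controlling a triangular formation of mobile autonomous agents," *Proc. IEEE Conf. Decision and Control*, 2007.

[6] F. Dörfler and B. Francis, "Geometric analysis of the formation problem for autonomous robots," *IEEE Trans. Autom. Control*, vol. 55, 2010.

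[7] X. Chen, M.-A. Belabbas, and T. Başar, "Global stabilization of triangulated formations," *SIAM J. Control Optim.*, vol. 55, 2017.

[8] T. Summers, C. Yu, S. Dasgupta, and B. Anderson, "Certifying non-existence of undesired locally stable equilibria in formation shape control problems," arXiv:1307.2089, 2013.

[9] M.-A. Belabbas, "On global stability of planar formations," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] D. Graça, M. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

[11] D. Graça and N. Zhong, "Robust non-computability of dynamical systems and computability of robust dynamical systems," arXiv:2305.14448, 2023.

[12] R. Cardona, E. Miranda, and D. Peralta-Salas, "Turing universality of the incompressible Euler equations and a conjecture of Moore," arXiv:2104.04356, 2021.

[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

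[14] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[15] O. Bournez, D. Graça, and E. Hainry, "Computation with perturbed dynamical systems," *J. Comput. Syst. Sci.*, vol. 79, 2013.

[16] M. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[17] P. Poláčik, "Complicated dynamics in scalar semilinear parabolic equations in higher space dimension," *J. Differential Equations*, vol. 89, 1991.

[18] V. Kozlov and S. Vakulenko, "On chaos in Lotka–Volterra systems: an analytical approach," *Nonlinearity*, vol. 26, 2013.

[19] M. Kapovich and J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, 2002.

[20] N. Fenichel, "Persistence and smoothness of invariant manifolds for flows," *Indiana Univ. Math. J.*, vol. 21, 1971.

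[21] M. Hirsch, C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.

[22] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[23] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
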